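# The Memory Cost of Packet Loss in Self-Healing Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-healing optimization algorithm SH-SVL tolerates lost packets by storing one vector per neighbor. We determine the cost of storing less when packets are lost independently with probability $p$. Consider a scalar problem and a possibly nonlinear packet-loss protocol that preserves the fixed points of the underlying iteration. If an agent with $\Delta$ in-neighbors stores, in steady state, $m$ bits or $m$ smooth real functions of their messages, then the network can stall at a wrong answer for $(1-p)^{-\Delta/m}/e$ steps on average. A protocol with $m$ real registers attains this time scale, up to a factor depending only on $p$, the condition ratio, and the graph connectivity. For linear averaging algorithms on a star whose coefficients depend only on the current losses, we find the exact optimal rate when $m$ divides $\Delta$. Giving up both linearity and fixed points removes the exponential penalty: two vectors and $O(\log\Delta)$ bits give a time scale linear in $\Delta$. Finally, every algorithm on a star whose center has $B$ bits needs $\Omega(p\Delta/B)$ steps to reach accuracy of order $1/\Delta$.

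## I. Introduction

In distributed optimization, each of $n$ agents holds a private cost $f_i$ and exchanges messages with its neighbors so that its estimate $x_i$ approaches

$$x_{\rm opt}=\arg\min_\theta\sum_i f_i(\theta).\tag{1}$$

Sensor networks and robot swarms perform this computation over links that drop packets, often on hardware with little memory. Simple memoryless compensation rules generally converge to a biased value [3]. Exact linearly convergent methods typically keep a state for each incoming link, such as a running sum [4], [5] or an edge variable of relaxed ADMM [6].

Donato Ridgley, Freeman, and Lynch [1], [2] developed SH-SVL, a single-Laplacian method that is *self-healing*, meaning that it converges from arbitrary initial states. Its packet-loss protocol stores one vector per in-neighbor and is designed so that losses leave the steady state undisturbed. The work [1] uses this property to certify rates with linear matrix inequalities, which it solves for synchronous loss and for edgewise loss on directed cycles with up to five nodes.

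In a dense network the per-neighbor memory is much larger than the two states of the optimizer itself, so it is natural to ask how much of it is needed. The lower bound used in [1], due to [7], involves neither memory nor loss. The work [8] bounds the speed of averaging with one real state per agent, and [9] bounds the memory of self-stabilizing algorithms whose communication registers stop changing. Both assume reliable links. We are not aware of a published lower bound that relates memory to convergence rate under packet loss.

In this paper, we prove such bounds and construct protocols that match them. For fixed-point-preserving protocols with smooth real memory, the memory of SH-SVL can be reduced to about $p\Delta$ at a constant-factor cost in speed, and further reduction is exponentially expensive. A protocol that keeps a short record of its losses does exponentially better. An information-theoretic bound then limits this improvement for all finite-memory algorithms on stars.

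## II. Preliminaries and Main Results

### A. Notation and terminology

We largely keep the notation of [1]. An edge $(i,j)$ lets agent $i$ receive from agent $j$ and has weight $-\mathcal L_{ij}>0$, where the Laplacian satisfies $\mathcal L\mathbb 1=0$. Let $\Pi=\frac1n\mathbb 1\mathbb 1^\top$ and $\sigma=\|I-\Pi-\mathcal L\|$. Local variables are rows in $\mathbb R^{1\times d}$. We stack them into $n\times d$ arrays, which carry the Frobenius norm. Superscripts denote time. Unless a particular agent is specified, $\Delta$ is the largest in-degree.

The *mean-square rate* of an algorithm is

$$\rho=\sup\ \limsup_{k\to\infty}\big(\mathbb E\|x^k-\mathbb 1x_{\rm opt}\|^2\big)^{1/(2k)},$$

where the supremum is over initial states and admissible costs.

### B. Assumptions

**(A1)** We have $\sum_i\nabla f_i(x_{\rm opt})=0$, and there are $0<\mu\le L$ such that, for all $i$ and $\theta$,

$$\big\|\nabla f_i(\theta)-\nabla f_i(x_{\rm opt})-\tfrac{L+\mu}2(\theta-x_{\rm opt})\big\|\le\tfrac{L-\mu}2\|\theta-x_{\rm opt}\|.$$

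This is the sector bound of [1]. We write $\kappa=L/\mu$.

**(A2)** The graph is strongly connected, $\mathbb 1^\top\mathcal L=0$, and $\sigma<1$.

**(A3)** Each packet is lost with probability $p\in(0,1)$, independently across edges and steps. Receivers know which packets arrived, and the links provide no acknowledgments. We write $q=1-p$.

*Remark 1.* All of our lower bounds use only the costs

$$f_i(\theta)=\tfrac\mu2\|\theta-a_i\|^2,\qquad x_{\rm opt}=\tfrac1n\textstyle\sum_ia_i,\tag{2}$$

which satisfy (A1) for every $\kappa$.

### C. Results

**Low-memory protocols:** on every graph satisfying (A2), a block protocol with $m$ vectors achieves $1-\rho=\Omega(q^{\lceil\Delta/m\rceil})$. A sweep protocol with two vectors and $O(\ell\log(\Delta+1))$ bits achieves $1-\rho=\Omega\big(q/(p\Delta/\ell+1+\ln\ell)\big)$. The constants depend only on $\kappa$ and $\sigma$ (Theorem 1).

**Protocols that preserve fixed points:** for $d=1$ and every such graph, a steady-state memory of $m$ bits or $m$ smooth real functions forces $1-\rho^2\le e\,q^{\Delta/m}$ (Theorem 2).

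**Linear algorithms:** on a tree, suppose the coefficients depend only on current losses and an agent of degree $\Delta$ has $m$ state vectors. Then $1-\rho^2\le q^{\Delta/m}$, with no assumption about fixed points. Equality is attained for averaging on a star when $m$ divides $\Delta$ (Theorem 3).

**Arbitrary algorithms:** on a star whose center has $B$ bits, accuracy of order $1/\Delta$ takes $\Omega(p\Delta/B)$ steps (Theorem 4).

## III. Synthesis of Low-Memory Packet-Loss Protocols

### A. The base algorithm and its protocols

Algorithm 1 of [1] is

$$\begin{aligned}y^k&=\delta w_1^k+\eta w_2^k,&x^k&=w_1^k-v^k,\\ w_1^{k+1}&=w_1^k-\alpha\nabla F(x^k)-\zeta v^k,&\quad w_2^{k+1}&=w_2^k+x^k,\end{aligned}\tag{3}$$

where $\nabla F$ stacks the local gradients and $\alpha,\zeta,\eta\neq0$. Agent $i$ broadcasts $y_i^k$. Without losses, $v^k=\mathcal Ly^k$.

A *packet-loss protocol* at agent $i$ has a memory $z_i$. It computes $v_i^k$ from $z_i^k$, $y_i^k$, and the received packets. It then computes $z_i^{k+1}$ from these quantities and $x_i^k$. Both maps may be nonlinear or discontinuous.

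We say that the protocol *preserves fixed points* if every $c\in\mathbb R^{n\times d}$ has a memory value $Z_i(c)$ with the following property. Given $z_i=Z_i(c)$ and $y=c$, the protocol returns $(\mathcal Lc)_i$ under every loss pattern, and if $x_i=0$ it leaves its memory unchanged. SH-SVL has this property with $Z_i(c)=(c_j)_j$, where $j$ ranges over the in-neighbors of $i$.

### B. The block protocol

The messages in (3) grow linearly in steady state, but their differences do not. We therefore store sums of the terms

$$g_{ij}^k=|\mathcal L_{ij}|(y_i^k-y_j^k),\qquad\text{which satisfy }\textstyle\sum_jg_{ij}^k=(\mathcal Ly^k)_i.$$

> **Protocol 1 (block).** Agent $i$ partitions its in-neighbors into at most $m$ nonempty blocks of size at most $\lceil\Delta/m\rceil$. It keeps one register $r_J$ per block $J$, initialized arbitrarily. At step $k$:
>
> 1. For each block $J$ whose packets all arrive, set $r_J\leftarrow\sum_{j\in J}g_{ij}^k$.
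> 2. Return $v_i^k=\sum_Jr_J$.

This protocol preserves fixed points with a linear $Z_i$. With singleton blocks and $\delta=0$, it is the protocol of SH-SVL. Storing one sum per block is also how mini-batches save memory in the stochastic average gradient method [10].

### C. The sweep protocol

The second protocol assembles the sum over several steps and remembers at most $\ell\ge1$ missing terms. Number the in-neighbors of agent $i$ as $1,\dots,\Delta_i$.

> **Protocol 2 (sweep).** Agent $i$ keeps vectors $r$ and $s$, a pointer $\nu\in\{0,\dots,\Delta_i\}$, and a pending set $P\subseteq\{1,\dots,\nu\}$ with $|P|\le\ell$, all initialized arbitrarily. At step $k$:
>
> 1. For each $j\in P$ whose packet arrives, add $g_{ij}^k$ to $s$ and remove $j$ from $P$.
> 2. While $\nu<\Delta_i$ and $|P|<\ell$, increment $\nu$ and examine packet $\nu$. If it arrived, add $g_{i\nu}^k$ to $s$. Otherwise, insert $\nu$ into $P$.
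> 3. If $\nu=\Delta_i$ and $P=\emptyset$, complete the sweep: $r\leftarrow s$, $s\leftarrow0$, $\nu\leftarrow0$.
> 4. Return $v_i^k=r$.

The pair $(\nu,P)$ occupies at most $(\ell+1)\lceil\log_2(\Delta+1)\rceil$ bits. It continues to react to losses in steady state, so in general this protocol does not preserve fixed points.

## IV. Stability and Convergence Rates

### A. Refresh times

A *cell* is a block in Protocol 1 and an entire in-neighborhood in Protocol 2. For a cell $J$ of agent $i$, let $h_J^k$ be its error after step $k$. In Protocol 1 this is $\|r_J-\sum_{j\in J}g_{ij}^k\|$, and in Protocol 2 it is

$$\max\Big\{\Big\|r-\sum_{j\in J}g_{ij}^k\Big\|,\ \Big\|s-\sum_{j\le\nu,\ j\notin P}g_{ij}^k\Big\|\Big\}.$$

In both cases, $\|v_i^k-(\mathcal Ly^k)_i\|$ is at most the sum of $h_J^k$ over the cells of $i$. Define the drift $D_J^k=\sum_{j\in J}\|g_{ij}^{k+1}-g_{ij}^k\|$ and the refresh time

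$$T=\begin{cases}\lceil2q^{-\lceil\Delta/m\rceil}\rceil&\text{for Protocol 1},\\ \lceil8(p\Delta/\ell+3+\ln\ell)/q\rceil&\text{for Protocol 2}.\end{cases}\tag{4}$$

**Lemma 1.** *For each cell $J$ and time $k$, there is an event $\Omega$, whose conditional probability given the losses through step $k$ is at most $1/4$, such that*

$$h_J^{k+T}\le\mathbf 1_\Omega\,h_J^k+\sum_{t=k}^{k+T-1}D_J^t.$$

*Proof.* In Protocol 1, a refresh sets $h_J$ to zero, and otherwise $h_J$ grows by at most the drift. Let $\Omega$ be the event that no refresh occurs in $T$ steps. Its probability is $(1-q^{|J|})^T\le e^{-2}$.

In Protocol 2, adding a current term to $s$ does not change the error of $s$. A completion copies that error to $r$ and resets the error of $s$ to zero. Apart from this, each error grows by at most the drift. We can therefore let $\Omega$ be the event that fewer than two completions occur in $T$ steps.

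It remains to bound the mean time to a completion from any state. Each neighbor is examined until its first success, so the mean number of failed examinations is at most $p\Delta/q$. Each step before the pointer reaches $\Delta_i$ ends with $|P|=\ell$ and thus contains $\ell$ failures. There are at most $p\Delta/(q\ell)$ such steps on average.

After one more step, at most $\ell$ neighbors remain. The maximum of their geometric waiting times has mean at most $1+(1+\ln\ell)/q$. The total mean is therefore at most $(p\Delta/\ell+3+\ln\ell)/q\le T/8$. Markov's inequality for two completions finishes the proof. ∎

### B. Convergence

We combine Lemma 1 with a small-gain argument of the kind used in [11]. Let $\gamma=1-\sigma$ and $\beta=2/(\kappa+1)$.

**Theorem 1.** *Assume (A1)–(A3). Run (3) with either protocol, $T$ as in (4), and*

$$\delta=0,\qquad\eta=\frac{\gamma}{40T},\qquad\zeta=\frac{\eta\gamma\beta}{20},\qquad\alpha=\frac{2\zeta}{L+\mu}.$$

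*From every initial state, $x^k\to\mathbb 1x_{\rm opt}$ almost surely and in mean square, with*

$$\rho\le\bar\rho:=1-\frac{(1-\sigma)^2}{400(\kappa+1)^2T}.$$

*Proof.* Let $G(x)=x-\frac2{L+\mu}\nabla F(x)$ and $w^\star=G(\mathbb 1x_{\rm opt})$. By (A1), $\Pi w^\star=\mathbb 1x_{\rm opt}$ and $\|G(x)-w^\star\|\le(1-\beta)\|x-\mathbb 1x_{\rm opt}\|$. Define

$$\tilde w=w_1-w^\star,\qquad\xi=(I-\Pi)w_1-\mathcal Ly,\qquad\varepsilon=v-\mathcal Ly.$$

Since $y^{k+1}=y^k+\eta x^k$, the iteration gives

$$\begin{aligned}x^k-\mathbb 1x_{\rm opt}&=\Pi\tilde w^k+\xi^k-\varepsilon^k,\\ \tilde w^{k+1}&=(1-\zeta)\tilde w^k+\zeta\big(G(x^k)-w^\star\big),\\ \xi^{k+1}&=(I-\eta\mathcal L)\xi^k+\eta\mathcal L\varepsilon^k+(I-\Pi)(\tilde w^{k+1}-\tilde w^k).\end{aligned}\tag{5}$$

By (A2), $\Pi\xi=0$, so $\|(I-\eta\mathcal L)\xi\|\le(1-\eta\gamma)\|\xi\|$. Also, $\mathcal L_{ii}\le\|\mathcal L\|\le2$.

Give a cell $J$ of agent $i$ the weight $\omega_J=\sum_{j\in J}|\mathcal L_{ij}|$, and set $\|h\|_*^2=2\sum_Jh_J^2/\omega_J$, summing over all cells in the network. The Cauchy–Schwarz inequality gives $\|\varepsilon^k\|\le\|h^k\|_*$. Together with weight balance, it also gives

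$$\|D^k\|_*^2\le2\eta^2\sum_{i\ne j}|\mathcal L_{ij}|\,\|x_i^k-x_j^k\|^2=4\eta^2\operatorname{tr}\big((x^k)^\top\mathcal Lx^k\big)\le8\eta^2\|(I-\Pi)x^k\|^2.$$

Let $W_k$, $X_k$, and $H_k$ be the root-mean-square values of $\|\tilde w^k\|$, $\|\xi^k\|$, and $\|h^k\|_*$. From (5), Lemma 1, and Minkowski's inequality,

$$\begin{aligned}W_{k+1}&\le(1-\zeta\beta)W_k+\zeta(X_k+H_k),\\ X_{k+1}&\le(1-\eta\gamma)X_k+2\eta H_k+\zeta(2W_k+X_k+H_k),\\ H_{k+T}&\le\tfrac12H_k+3\eta\textstyle\sum_{t=k}^{k+T-1}(X_t+H_t).\end{aligned}$$

Note that $\bar\rho=1-\zeta\beta/2$. Choose $K$ so that

$$W_k\le\tfrac4\beta K\bar\rho^k,\qquad X_k\le K\bar\rho^k,\qquad H_k\le\tfrac\gamma4K\bar\rho^k\tag{6}$$

for $k<T$. These bounds extend to all $k$ by induction, because $\beta,\gamma\le1$ and

$$\tfrac4\beta(1-\zeta\beta)+\tfrac54\zeta\le\tfrac4\beta\bar\rho,\qquad1-\tfrac{\eta\gamma}2+\zeta\big(\tfrac8\beta+\tfrac54\big)\le\bar\rho,\qquad\tfrac\gamma8+\tfrac{15}4\eta T=\tfrac{7\gamma}{32}\le\tfrac\gamma4\bar\rho^T.$$

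The second inequality uses $\eta\gamma/2=10\zeta/\beta$, and the third uses $\bar\rho^T\ge1-1/1600$. The rate follows from (5) and (6). The mean-square errors are summable, so convergence is also almost sure. ∎

*Remark 2.* If all packets in a step are lost or delivered together, Lemma 1 holds for Protocol 1 with $m=1$ and $T=\lceil2/q\rceil$. One register therefore suffices under synchronous loss. The work [1] found synchronous loss to be a good proxy for edgewise loss in SH-SVL. The next section shows that this does not extend to protocols with less memory.

## V. Limits on Robustness to Packet Loss

### A. Protocols that preserve fixed points

A protocol could store overlapping checks, an erasure code, or a nonlinear summary in place of block sums. To show that none of these is substantially faster, we use the random-ordering argument behind the satisfiability coding lemma of Paturi, Pudlák, and Zane [12].

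Let $\mathbb P_u$ be the law of a random set that contains each element independently with probability $u$. A family of sets is *increasing* if it is closed under taking supersets. We use the following standard inequality [13, Thm. 2.38]: for a nonempty increasing family $\mathcal D$ on a finite ground set, $\ln\mathbb P_u(\mathcal D)/\ln u$ is nonincreasing in $u\in(0,1)$.

**Lemma 2.** *For each $j\in\{1,\dots,\Delta\}$, let $\mathcal D_j$ be an increasing family of subsets of $\{1,\dots,\Delta\}\setminus\{j\}$. Suppose that, in a uniformly random ordering, the expected number of indices $j$ whose set of predecessors belongs to $\mathcal D_j$ is at most $m$. Then some $j$ satisfies*

$$q\,\mathbb P_q(\mathcal D_j)\le e\,q^{\Delta/m}.$$

*Proof.* Generate the ordering from independent uniform times in $[0,1]$. The hypothesis becomes $\sum_j\int_0^1\mathbb P_u(\mathcal D_j)\,du\le m$. Choose a $j$ whose integral is at most $m/\Delta$. We may assume that $\mathcal D_j$ is nonempty.

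Write $q\,\mathbb P_q(\mathcal D_j)=q^b=e^{-t}$. The cited inequality gives $\mathbb P_u(\mathcal D_j)\ge u^{b-1}$ for $u\ge q$. Hence

$$\frac m\Delta\ge\int_q^1u^{b-1}du=\frac{1-e^{-t}}b\ge\frac t{b(1+t)}=\frac{\ln(1/q)}{1+t}.$$

Thus $t\ge(\Delta/m)\ln(1/q)-1$. ∎

Fix an agent $i$ with $\Delta$ in-neighbors. For $d=1$, we regard $Z_i$ as a function on $\mathbb R^\Delta$ by setting all other entries of $c$, including $c_i$, to zero.

**Theorem 2.** *Let $d=1$ and assume (A2)–(A3). Run (3) with any parameters and with protocols that preserve fixed points. Suppose that either*

*(i) $Z_i$ takes values in $\mathbb R^m$ and is $C^1$ on some nonempty open set, or*

*(ii) $Z_i$ takes at most $2^m$ values on $\{0,1\}^\Delta$.*

*Then there are costs (2) with $x_{\rm opt}\ne0$, an initial state, and $\lambda\in[0,1)$ with $\lambda\le e\,q^{\Delta/m}$ such that*

$$\mathbb P(x^0=\dots=x^{k-1}=0)\ge(1-\lambda)^k\quad\text{for all }k\ge1.$$

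*In particular, $\rho^2\ge1-e\,q^{\Delta/m}$.*

*Proof.* We first choose a vector $c$ and families $\mathcal D_j$ that satisfy the hypothesis of Lemma 2. For each $j$, we also choose a vector $c'$, differing from $c$ in coordinate $j$ only, with the following property:

> (∗) If $j\notin S$ and $S\notin\mathcal D_j$, then some $c''$ with $Z_i(c'')=Z_i(c)$ agrees with $c'$ on $S\cup\{j\}$.

In case (i), shrink the open set until every set of columns of the Jacobian has constant rank. This is possible because rank is lower semicontinuous and there are finitely many such sets. Fix $c$ in the resulting open set. Let $S\in\mathcal D_j$ if column $j$ is not spanned by the columns outside $S\cup\{j\}$. In any ordering, the number of columns not spanned by their successors equals the rank, which is at most $m$.

If $S\notin\mathcal D_j$, hold the coordinates in $S$ fixed. By the constant rank theorem, the level set of the restricted map through $c$ is locally a manifold, and it has a tangent vector with nonzero entry $j$. Its $j$th coordinate therefore takes all values near $c_j$. Any sufficiently small nonzero change in $c_j$ gives (∗) for all $S$ at once.

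In case (ii), let $A\subseteq\{0,1\}^\Delta$ be a largest level set of $Z_i$, so $\log_2|A|\ge\Delta-m$. For $c\in A$, let $S\in\mathcal D_j$ if every element of $A$ that agrees with $c$ on $S$ also agrees with it at $j$.

Fix an ordering and take $c$ uniformly from $A$. By the chain rule for entropy, $\log_2|A|$ is at most the expected number of coordinates not determined by their predecessors. Thus at most $m$ are determined on average. After averaging over orderings, we can fix a $c$ that satisfies the hypothesis of Lemma 2. Flipping bit $j$ gives (∗).

Now take the index $j$ from Lemma 2 and its vector $c'$. Initialize agent $i$ with memory $Z_i(c)$ and each agent $l\ne i$ with $Z_l(c')$. Define $\bar v_i=(\mathcal Lc)_i$ and $\bar v_l=(\mathcal Lc')_l$, and set

$$w_1^0=\bar v,\qquad w_2^0=\frac{c'-\delta\bar v}\eta,\qquad a=\frac\zeta{\alpha\mu}\bar v.$$

As long as the protocols return $\bar v$, iteration (3) stays at $x=0$ and $y=c'$. However, weight balance gives

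$$x_{\rm opt}=\frac{\zeta\,\mathcal L_{ij}(c_j-c_j')}{\alpha\mu n}\ne0.$$

In this state, each agent $l\ne i$ returns $\bar v_l$ and keeps its memory. Call a step *revealing* if agent $i$ receives packet $j$ and the set of its other received packets belongs to $\mathcal D_j$. Steps are independently revealing with probability $\lambda=q\,\mathbb P_q(\mathcal D_j)$.

At any other step, the packets received by $i$ agree with some $c''$ for which $Z_i(c'')=Z_i(c)$. Indeed, take $c''=c$ if packet $j$ is lost, and use (∗) otherwise. The protocol then returns $(\mathcal Lc'')_i$. This equals $\bar v_i$, because both numbers are the output from the same memory when all packets are lost. Hence $x_i=0$ and the memory is unchanged. The network therefore remains frozen until the first revealing step. ∎

**Corollary 1.** *Let $d=1$ and assume (A1)–(A3). Let $\rho_m$ be the infimum of $\rho$ over all parameters in (3) and all fixed-point-preserving protocols that satisfy (i) at every agent. Then*

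$$\frac{(1-\sigma)^2}{1200(\kappa+1)^2}\,q^{\lceil\Delta/m\rceil}\le1-\rho_m\le e\,q^{\Delta/m}.$$

*Proof.* Apply Theorem 1 with $T\le3q^{-\lceil\Delta/m\rceil}$, and Theorem 2 at an agent of largest in-degree. ∎

*Remark 3.* For $p\le1/2$ and $m\ge p\Delta$, we have $q^{\lceil\Delta/m\rceil}\ge1/8$. When $m=o(p\Delta)$, the rate tends to one even on a complete graph with $\sigma=0$. Protocol 2 with $\ell=1$ shows that the exponential penalty comes from preserving fixed points: two vectors and $O(\log\Delta)$ bits give $T=O((p\Delta+1)/q)$.

### B. Linear algorithms

One might instead redesign (3), lengthen the messages, or let neighbors store information on an agent's behalf. We now allow all of these changes within the class of linear algorithms.

We call an algorithm *linear* if it has the following form on the costs (2). Each agent has a finite-dimensional real state and sends fixed linear functions of that state and $a_i$. Its estimate and next state are linear in its state, $a_i$, and its received packets. The coefficients may depend on the graph and on the set of packets that the agent receives in the current step. The states need not be bounded or have a fixed point. SH-SVL belongs to this class.

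The next lemma is related to random sampling in matroids [14]. Its proof uses a Poisson-clock argument familiar from submodular optimization [15].

**Lemma 3.** *Let $F_1,\dots,F_\Delta$ be $d$-dimensional subspaces whose sum has dimension at most $md$. Let $E$ contain each index independently with probability $p$. There is a nonzero subspace $F$ such that*

$$\mathbb E\dim\sum_{j\in E}(F_j\cap F)\ge(1-q^{\Delta/m})\dim F.$$

*Proof.* Choose a nonzero $F\subseteq\sum_jF_j$ that maximizes $b=\sum_j\dim(F_j\cap F)/\dim F$. Then $b\ge\Delta/m$. For every subspace $U\subseteq F$, maximality gives

$$\sum_j\big[\dim(U+(F_j\cap F))-\dim U\big]=\sum_j\big[\dim(F_j\cap F)-\dim(F_j\cap U)\big]\ge b(\dim F-\dim U).$$

Give each index an independent exponential arrival time of rate one. Let $U_t$ be the sum of $F_j\cap F$ over the indices that have arrived by time $t$, and let $\phi(t)=\dim F-\mathbb E\dim U_t$. The inequality above implies $\phi'\le-b\phi$. At $t=\ln(1/q)$, the set of arrived indices has the law of $E$, and $\phi(t)\le q^b\dim F$. ∎

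Call an edge $(i,j)$ *critical* if every path that carries information from $j$ to $i$ uses it. In a bidirectional tree, all edges are critical.

**Theorem 3.** *Assume (A3). Suppose that an agent $i$ of a linear algorithm has $\Delta$ critical incoming edges and a state of dimension at most $md$. Then, whatever the message lengths and the memory of the other agents,*

$$\rho^2\ge1-q^{\Delta/m}.$$

*For the costs (2) on a star with $\Delta$ leaves, equality is attained whenever $m$ divides $\Delta$.*

*Proof.* We may assume $\rho<1$. Fix $\varrho\in(\rho,1)$. Let $\chi$ collect all states and all $a_l$, and let $S_k$ be the set of packets received by $i$ at step $k$. Taking conditional expectations given $(S_k)_{k\ge0}$ produces a system

$$\chi^{k+1}=A_{S_k}\chi^k$$

whose output $C_{S_k}\chi^k$ is the conditional mean of $x^k-\mathbb 1x_{\rm opt}$. By Jensen's inequality, its rate is at most $\rho$. The matrices $A_S$ differ only in the rows that update the state of agent $i$.

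The quadratic form

$$V(\chi^0)=\sum_{k\ge0}\varrho^{-2k}\,\mathbb E\|C_{S_k}\chi^k\|^2$$

is finite and satisfies

$$\mathbb E\,V(A_S\chi)\le\varrho^2V(\chi).\tag{7}$$

Every $S$ has positive probability, so the null space of $V$ is invariant under every $A_S$. Let $\mathcal Q$ be the quotient by this null space, with the inner product defined by $V$.

On $\mathcal Q$, the mean $\bar A=\mathbb EA_S$ is a strict contraction and fixes no nonzero vector. Thus $A_\emptyset-\bar A$ is injective on $\ker(A_\emptyset-I)$. Since its rank is at most $md$,

$$\dim\ker(A_\emptyset-I)\le md\quad\text{on }\mathcal Q.\tag{8}$$

For a critical edge $(i,j)$, let $\mathcal R_j$ be the set of agents, including $j$, that information from $j$ can reach without using that edge. Then $i\notin\mathcal R_j$. Let $\mathcal X_j$ be the space of vectors $\chi$ that vanish outside $\mathcal R_j$. When packet $j$ is lost, agents outside $\mathcal R_j$ receive only zero packets from such a vector. Hence all $A_S$ with $j\notin S$ map $\mathcal X_j$ into itself and agree there.

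The map $\chi\mapsto\frac1n\sum_la_l$ sends $\mathcal X_j$ onto $\mathbb R^{1\times d}$ and is unchanged by $A_\emptyset$. It vanishes on the null vectors of $V$ in $\mathcal X_j$, because agent $i$ estimates zero when it receives nothing. It therefore descends to the image of $\mathcal X_j$ in $\mathcal Q$, so $A_\emptyset-I$ has corank at least $d$ on that image. Consequently, the image contains a $d$-dimensional subspace $F_j$ fixed pointwise by every $A_S$ with $j\notin S$.

By (8), Lemma 3 applies to these subspaces and supplies a subspace $F$. The map $A_S$ is the identity on $\sum_{j\notin S}(F_j\cap F)$. Summing (7) over an orthonormal basis of $F$ gives

$$\varrho^2\dim F\ge\mathbb E\big\|A_S|_F\big\|_{\rm Frob}^2\ge\mathbb E\dim\sum_{j\notin S}(F_j\cap F)\ge(1-q^{\Delta/m})\dim F.$$

Letting $\varrho\downarrow\rho$ proves the bound.

For equality, let each leaf send $a_j$. The center stores $m$ sums over blocks of size $\Delta/m$ and refreshes a sum when its whole block arrives. It adds its own datum to the stored sums, divides by $n$, and broadcasts the result. Each leaf holds the last value it received.

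The errors remain bounded. They vanish once every block has been refreshed and every leaf has subsequently heard the center. Since $p\le1-q^{\Delta/m}$, the mean-square error is $O\big(k(1-q^{\Delta/m})^k\big)$. ∎

### C. Arbitrary algorithms

Finally, we drop linearity, fixed points, and self-healing. Consider a star with $\Delta\ge2$ leaves, so $n=\Delta+1$. The center retains $B$ bits between steps, and its outgoing packets are determined by these bits, the time, and shared randomness. Leaves have unlimited memory, and packet lengths and local computation are unrestricted. Initial states are independent of the costs.

Our proof uses the Hellinger distance, as in information complexity [16]. The idea is that a memory update can be sensitive to a packet's content only if it is also sensitive to that packet's loss.

**Theorem 4.** *Assume (A3) and let $d=1$. In (2), give the center the datum zero and the leaves independent uniform bits. Every algorithm of the form above satisfies*

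$$\mathbb E\|x^k-\mathbb 1x_{\rm opt}\|^2\ge\frac{\Delta-1}{n^2}\Big(\frac14-\frac{kB\ln2}{p\Delta}\Big).$$

*In particular, the left side is at least $(\Delta-1)/(8n^2)$ whenever $k\le p\Delta/(6B)$.*

*Proof.* Condition on all randomness other than the data and the losses at the center. It suffices to prove the bound under this conditioning.

Let $z^t$ be the center's memory after $t$ steps, and let $\mathcal H_t=(z^0,\dots,z^t)$. The next packet from leaf $j$ is determined by $a_j$ and $\mathcal H_t$. Given $(a,\mathcal H_t)$, let $M_a$ be the law of $z^{t+1}$, and let $R_{a,j}$ be its law conditional on the loss of packet $j$. The law $R_{a,j}$ does not depend on $a_j$.

Given $(a,\mathcal H_t)$, the current loss indicators $E_j$ are independent. Using mutual information under this conditional law,

$$p\sum_j\mathrm{KL}(R_{a,j}\|M_a)\le\sum_jI(E_j;z^{t+1})\le I(E_1,\dots,E_\Delta;z^{t+1})\le B\ln2.\tag{9}$$

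Let $a_{-j}$ denote all data except $a_j$, and define the martingale $\pi_j^t=\mathbb P(a_j=1\mid a_{-j},\mathcal H_t)$, which starts at $1/2$. Condition on $(a_{-j},\mathcal H_t)$. Write $\pi=\pi_j^t$ and $R=R_{a,j}$, and let $M_0,M_1$ be the laws $M_a$ for $a_j=0,1$. For $0<\pi<1$, Bayes' rule gives

$$\begin{aligned}\mathbb E(\pi_j^{t+1}-\pi)^2&=\pi^2(1-\pi)^2\sum_z\frac{(M_1(z)-M_0(z))^2}{\pi M_1(z)+(1-\pi)M_0(z)}\\&\le\pi(1-\pi)\big\|\sqrt{M_1}-\sqrt{M_0}\big\|^2\\&\le\pi\big\|\sqrt{M_1}-\sqrt R\big\|^2+(1-\pi)\big\|\sqrt{M_0}-\sqrt R\big\|^2\\&\le\pi\,\mathrm{KL}(R\|M_1)+(1-\pi)\,\mathrm{KL}(R\|M_0).\end{aligned}$$

The first two inequalities use $\pi(1-\pi)(u+u')^2\le\pi u^2+(1-\pi)u'^2$, the second after the triangle inequality. The last is the standard bound of squared Hellinger distance by relative entropy. If $\pi\in\{0,1\}$, the increment is zero.

Taking expectations, summing over $j$, and applying (9) yields $\sum_j\mathbb E(\pi_j^{t+1}-\pi_j^t)^2\le B\ln2/p$. Martingale increments are orthogonal, so some $j$ satisfies

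$$\mathbb E\operatorname{Var}(a_j\mid a_{-j},\mathcal H_k)=\frac14-\mathbb E\Big(\pi_j^k-\frac12\Big)^2\ge\frac14-\frac{kB\ln2}{p\Delta}.$$

For every leaf $l\ne j$, the estimate $x_l^k$ is a function of $(a_{-j},\mathcal H_k)$. Thus $n^2\,\mathbb E(x_l^k-x_{\rm opt})^2$ is at least this expected conditional variance. Summing over these $\Delta-1$ leaves proves the theorem. ∎

*Remark 4.* The center can apply Protocol 2 directly to the bits $a_j$, starting from zero and using $(\ell+3)\lceil\log_2n\rceil$ bits in total. For $p\le1/2$ and $4\lceil\log_2n\rceil\le B\le p\Delta$, the proof of Lemma 1 shows that all agents are exact after $O(p\Delta\log n/B)$ steps on average. Another factor of $\log n$ makes the failure probability at most $n^{-4}$. In this range, the time bound of Theorem 4 is therefore tight up to logarithmic factors.

## VI. Numerical Example

We evaluate the bounds on the complete graph with $n=201$ and $\mathcal L=I-\Pi$, so that $\Delta=200$ and $\sigma=0$. We take $d=1$, $\kappa=10$, and the loss probability $p=0.3$ used in the classification example of [1]. The values below come from the formulas rather than from simulation.

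| Registers $m$ | Mean refresh time of one block, $q^{-\Delta/m}$ | Lower bound on worst-case mean stall, $q^{-\Delta/m}/e$ |
|---|---|---|
| 200 (SH-SVL) | 1.4 | less than 1 |
| 50 | 4.2 | 1.5 |
| 10 | $1.3\times10^3$ | $4.6\times10^2$ |
| 5 | $1.6\times10^6$ | $5.7\times10^5$ |
| 2 | $3.1\times10^{15}$ | $1.1\times10^{15}$ |

Every two-register protocol covered by Theorem 2 has $1-\rho<10^{-15}$. Protocol 2 with $\ell=8$ uses two registers and 72 bits, and it completes a sweep in at most 18 steps on average. Even with its conservative constants, Theorem 1 certifies $1-\rho>10^{-7}$ for this protocol.

## VII. Summary and Future Work

We have quantified how far the per-neighbor memory of SH-SVL can be reduced under independent packet loss. The time scale $(1-p)^{-\Delta/m}$ governs scalar fixed-point-preserving protocols with smooth memory on every admissible graph. It also gives the exact optimal rate for linear averaging on stars when $m$ divides $\Delta$. Recording a few losses reduces the dependence on $\Delta$ from exponential to linear, and on stars every algorithm with $B$ bits at the center needs $\Omega(p\Delta/B)$ steps to reach accuracy of order $1/\Delta$.

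We have not optimized the dependence on $\kappa$ and $\sigma$ in Theorem 1. Other open questions are whether Theorem 2 extends to nonlinear protocols that mix the coordinates of vector messages, and how the trade-offs change under correlated losses.
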